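\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3.2cm,right=3.2cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bF}{\bar F}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\rin}{\rho^{\mathrm{in}}}
\newcommand{\rdes}{\rho_{\mathrm{des}}}
\newcommand{\uref}{u_{\mathrm{ref}}}
\newcommand{\etaref}{\eta_{\mathrm{ref}}}
\newcommand{\tm}{\mathsf t}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem{prblm}{Problem}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}[section]

\title[Convergence of controls for pattern formation]{A short proof of the convergence rate of optimal controls for mean-field pattern formation}
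\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the estimate of Burger, Kreusser and Totzeck for the distance between particle and mean-field optimal controls with a Wasserstein terminal cost. We assume the regularity on which their argument relies: a $C^{1,1}$ force, Lipschitz controls, and a globally Lipschitz optimal transport map and adjoint for the mean-field problem. If both problems have the same cost functional and the regularization is large, the distance between the controls is at most a constant times the Wasserstein distance between the initial data. Discretizing the desired pattern adds one term. The proof compares both minimizers with their midpoint and uses neither optimality conditions nor a particle adjoint. The printed statement needs some corrections, which we justify by examples with two particles.
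\end{abstract}

\maketitle

\section{Introduction}

Cells that attract and repel each other anisotropically can arrange themselves in lines, and particle models of this type are used to describe the formation of fingerprints \cite{BDKMS,KC}. To reproduce a given pattern, one has to identify the local orientation and scaling of the force. Burger, Kreusser and Totzeck \cite{BKT} treat these parameters as a control. They minimize the squared Wasserstein distance to the desired pattern plus a quadratic penalty with weights $\lambda_1,\lambda_2$.

Since computations are done with $N$ particles, one needs to compare the optimal control $u^N$ of the particle system with the optimal control $\bar u$ of its mean-field limit. For related problems, $\Gamma$-convergence gives convergence along subsequences \cite{FS}, also for Wasserstein terminal costs \cite{SDL}. A rate was obtained in \cite{BPTT} for costs depending on finitely many moments. The main theorem of \cite{BKT}, Theorem~4.2, is the estimate
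\begin{equation}\label{eq:BKT}
\|u^N-\bar u\|_\infty^2\le \frac{c_0}{\min\{\lambda_1,\lambda_2\}-c_0}\,W_2^2(\rho_0^N,\rin)
\qquad\text{for }\lambda_1,\lambda_2>c_0,
\end{equation}
where $\rho^N_0$ and $\rin$ are the two initial distributions. (Our references to \cite{BKT}, and our comments on it, concern the arXiv version of September 2020.)

The proof in \cite{BKT}, which is the only one we know, follows \cite{BPTT}. It linearizes the state equation in Wasserstein space, differentiates the cost, derives an optimality system on each level, and subtracts the two using a stability estimate for the adjoints. For the linearization and the stability estimate, the reader is referred to analogous arguments in \cite{BPTT}.

Our proof needs none of these steps. Testing the state equation with a single function shows that, up to a quadratic error, the Wasserstein cost is a term independent of the control plus a linear functional of the control. This functional is the same for both problems. It therefore cancels when $u^N$ and $\bar u$ are compared with their midpoint, and the parallelogram law gives \eqref{eq:BKT}. In particular, the constraint on the control may be active, and the optimal matching of the particles need not be unique.

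Each ingredient has a history. Lemma~\ref{lem:stab} is Dobrushin's coupling estimate \cite{Dob}. Lemma~\ref{lem:dual} is a periodic form of a duality bound from the stability theory of smooth transport maps \cite{Gig,HR,MBNW}, and is closest to the argument of Balakrishnan and Manole \cite[Section~3]{BM}. The relation between the adjoint and a scalar potential is explained in \cite{BPTT}, and exact formulas for cost increments are derived by duality in \cite{CPSA,PS}. The midpoint comparison is that of the projection theorem in Hilbert spaces; see \cite{BS} for the general theory of stability of minimizers. Our contribution is to combine these tools so that the optimality systems are no longer needed.

Read literally, the statement in \cite{BKT} is false, and we prove it with the following corrections.
\begin{enumerate}
\item[(i)] The particle cost displayed in \cite{BKT} has an extra factor $N$ and uses supremum norms in the penalty. We normalize both costs alike and use Hilbert norms in both, as the proof there does.
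\item[(ii)] We obtain exactly \eqref{eq:BKT} when both problems have the same target, which is the case described by the terminal conditions of the adjoints in \cite{BKT}. We also allow any other particle target, at the price of an additional term.
\item[(iii)] The control space of \cite{BKT} is only required to consist of continuous functions, although the argument treats controls and velocities as Lipschitz. We assume that the controls are Lipschitz. Besides the final time, the force and the adjoint, $c_0$ depends on the embedding constant of the control space and on the Lipschitz constant of the reference control.
\end{enumerate}

Section~\ref{sec:problem} contains the setting and the assumptions. We expand the cost in Section~\ref{sec:expansion} and deduce the rate in Section~\ref{sec:convergence}. Section~\ref{sec:examples}, which is not needed for the proof, gives the counterexamples behind (i)--(iii), and Section~\ref{sec:conclusion} concludes.

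\section{Description of the problem}\label{sec:problem}

Let $\Omega=\R^2/\Z^2$ with its geodesic distance $\dist$. We identify functions on $\Omega$ with periodic functions on $\R^2$, and write $\|g\|_{\Lip}=\|g\|_\infty+\Lip(g)$. The set $\cP(\Omega)$ of probability measures carries the $2$-Wasserstein distance $W_2$. Integration against an optimal coupling gives
\begin{equation}\label{eq:lip}
\Big|\int g\dd(\mu-\nu)\Big|\le\Lip(g)\,W_2(\mu,\nu).
\end{equation}

\subsection{Interaction forces}
Let $\cH$ be a Hilbert space of functions on $\Omega$, let $U=\cH\times\cH$, and let $0<\eta_{\min}<\eta_{\max}$. The admissible controls form the convex set
\[
\Uad=\{u=(\theta,\eta)\in U:\ \eta_{\min}\le\eta\le\eta_{\max}\}.
\]

\begin{ass}\label{ass:force}
The force $\bF\colon\Omega\times(\R\times[\eta_{\min},\eta_{\max}])\to\R^2$, $(d,u)\mapsto\bF(d,u)$, is bounded and has bounded Lipschitz first derivatives. There is a constant $C_U$ with $\|h\|_{\Lip}\le C_U\|h\|_U$ for all $h\in U$.
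\end{ass}

Bounds on second derivatives of $\bF$ also enter the proof in \cite{BKT}, although only first derivatives appear in the standing assumption there. In that paper $\bF$ is the periodic extension from $[-\frac12,\frac12]^2$ of
\begin{equation}\label{eq:force}
F(d,u)=\eta f_R(\eta|d|)\,d+\eta f_A(\eta|d|)\,R_\theta\begin{pmatrix}1&0\\0&\chi\end{pmatrix}R_\theta^Td,
\end{equation}
where $R_\theta$ is the rotation by $\theta$ and $\chi\in[0,1]$. This force is covered if $f_R,f_A\in C^{1,1}$ vanish on $[\eta_{\min}/2,\infty)$, but our proof does not use its form. For $\cH$ one may take the constant functions, or $H^m(\Omega)$ with $m>2$. The case $m=2$ is discussed in Remark~\ref{rem:H2}.

\subsection{State model}
For $u\in\Uad$, the state equation on $[0,T]\times\Omega$ is
\begin{equation}\label{eq:state}
\partial_t\rho_t+\nabla\cdot\big(\rho_t\,v(\rho_t,u)\big)=0,\qquad
v(\rho,u)(x)=\int\bF(x-y,u(x))\dd\rho(y).
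\end{equation}
Its kernel is bounded and Lipschitz. By the classical theory \cite{Dob,Gol}, each $\rho_0\in\cP(\Omega)$ gives a unique weak solution, and $\rho_t$ is the law of $Y_t$ whenever $\dot Y_t=v(\rho_t,u)(Y_t)$ and $Y_0$ has law $\rho_0$. For $\rho_0^N=\frac1N\sum_i\delta_{X_i}$, the solution is the empirical measure $\rho_t^N$ of the particle system
\[
\dot x_i=\frac1N\sum_{j=1}^N\bF(x_i-x_j,u(x_i)),\qquad x_i(0)=X_i.
\]

\subsection{Optimal control problems}
Fix $\uref=(\theta_{\mathrm{ref}},\etaref)\in\Uad$ and $\lambda_1,\lambda_2>0$, and put
\[
\cR(u)=\frac{\lambda_1}2\|\theta-\theta_{\mathrm{ref}}\|_\cH^2+\frac{\lambda_2}2\|\eta-\etaref\|_\cH^2,
\qquad\lambda=\min\{\lambda_1,\lambda_2\}.
\]
Let $\rin,\rdes,\rdes^N\in\cP(\Omega)$ and $X_1,\dots,X_N\in\Omega$ be given.

\begin{prblm}\label{prob:macro}
Minimize $f+\cR$ over $\Uad$, where $f(u)=\frac12W_2^2(\rho_T,\rdes)$ and $\rho$ solves \eqref{eq:state} with initial datum $\rin$.
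\end{prblm}

\begin{prblm}\label{prob:micro}
Minimize $f^N+\cR$ over $\Uad$, where $f^N(u)=\frac12W_2^2(\rho^N_T,\rdes^N)$ and $\rho^N$ solves \eqref{eq:state} with initial datum $\rho_0^N$.
\end{prblm}

From now on $(\bar\rho,\bar u)$ is an optimal pair for Problem~\ref{prob:macro}. The constant in \eqref{eq:BKT} depends on the solution $\bar\xi$ of the mean-field adjoint equation
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\partial_t\bar\xi_t+\nabla\big(v(\bar\rho_t,\bar u)\cdot\bar\xi_t\big)
&=\int D_d\bF(y-\cdot\,,\bar u(y))^T\bar\xi_t(y)\dd\bar\rho_t(y),\\
\bar\xi_T&=\tm-\mathrm{id},
\end{aligned}
\end{equation}
where $\tm$ is the optimal transport map from $\bar\rho_T$ to $\rdes$. The terminal condition requires $\tm$ on all of $\Omega$, and we understand it in its Brenier form
\begin{equation}\label{eq:brenier}
\tm=\nabla\Psi,\qquad \Psi(x)=\tfrac12|x|^2-\phi(x)\ \text{ convex on }\R^2,\qquad\phi\ \text{ periodic}.
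\end{equation}
An optimal map of this form exists whenever $\bar\rho_T$ is absolutely continuous \cite{CE}.

\begin{ass}\label{ass:adjoint}
There is a map \eqref{eq:brenier} with $\phi\in C^1(\Omega)$ and $\tm_\#\bar\rho_T=\rdes$ for which \eqref{eq:adjoint} has a distributional solution $\bar\xi\in C([0,T]\times\Omega;\R^2)$ with $\sup_t\|\bar\xi_t\|_{\Lip}<\infty$.
\end{ass}

Lipschitz continuity of $\bar\xi$ is a hypothesis of \cite[Lemma~4.1]{BKT}, and $\sup_t\Lip(\bar\xi_t)$ is part of the constant $c_0$ there. Remark~\ref{rem:regular} gives conditions on the data under which Assumption~\ref{ass:adjoint} holds.

\section{Expansion of the cost functional}\label{sec:expansion}

Let Assumptions~\ref{ass:force} and~\ref{ass:adjoint} hold. The constants $C$, and those implied by $O(\cdot)$, depend only on $T$, $\bF$, $C_U$ and on upper bounds for $\sup_t\|\bar\xi_t\|_{\Lip}$ and $\Lip(\bar u)$. We begin with the stability of the state.

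\begin{lmm}\label{lem:stab}
If $\rho$ solves \eqref{eq:state} with control $u=\bar u+h\in\Uad$, then
\[
\sup_{t\in[0,T]}W_2(\rho_t,\bar\rho_t)\le C\big(W_2(\rho_0,\rin)+\|h\|_\infty\big).
\]
\end{lmm}

\begin{proof}
Lift an optimal coupling of $\rho_0$ and $\rin$ to random points $Y_0,\bar Y_0\in\R^2$ with $\|Y_0-\bar Y_0\|_{L^2}=W_2(\rho_0,\rin)$. Let $Y_t,\bar Y_t$ follow the characteristics of $\rho$ and $\bar\rho$. Since $|u(x)-\bar u(\bar x)|\le\|h\|_\infty+\Lip(\bar u)|x-\bar x|$, we have
\[
\Big|\frac{\mathrm d}{\mathrm dt}(Y_t-\bar Y_t)\Big|\le C\big(|Y_t-\bar Y_t|+\E|Y_t-\bar Y_t|+\|h\|_\infty\big).
\]
Apply Gronwall's inequality to $\|Y_t-\bar Y_t\|_{L^2}$, which bounds $W_2(\rho_t,\bar\rho_t)$.
\end{proof}

Next we replace the Wasserstein cost by an integral of $\phi$. Put
\[
\phi^c(y)=\min_{x\in\Omega}\big\{\tfrac12\dist(x,y)^2-\phi(x)\big\},\qquad L=1+\Lip(\bar\xi_T).
\]

\begin{lmm}\label{lem:dual}
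For $\mu,\sigma\in\cP(\Omega)$ and $\nu=\tm_\#\sigma$,
\[
0\le\frac12W_2^2(\mu,\nu)-\int\phi\dd\mu-\int\phi^c\dd\nu\le\frac L2\,W_2^2(\mu,\sigma).
\]
\end{lmm}

\begin{proof}
The lower bound follows from the definition of $\phi^c$. Let $g=\frac12|\nabla\phi|^2-\phi$. For $x,z\in\R^2$, expanding the square gives
\[
\tfrac12|x-\tm(z)|^2-\phi(x)-g(z)=\Psi(x)-\Psi(z)-\nabla\Psi(z)\cdot(x-z).
\]
The right-hand side lies between $0$ and $\frac L2|x-z|^2$, because $\Psi$ is convex and $\nabla\Psi$ is $L$-Lipschitz. Minimizing over the integer translates of $x$, we find
\[
0\le\tfrac12\dist(x,\tm(z))^2-\phi(x)-g(z)\le\tfrac L2\dist(x,z)^2.
\]
The middle term vanishes at $x=z$, so $g(z)=\phi^c(\tm(z))$. Now integrate against an optimal coupling of $\mu$ and $\sigma$, under which $(x,\tm(z))$ couples $\mu$ and $\nu$.
\end{proof}

It remains to see how the integral of $\phi$ depends on the control. This is the main step.

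\begin{lmm}\label{lem:expand}
There are a function $A\colon\cP(\Omega)\to\R$ and a linear functional $\ell\colon U\to\R$ such that every solution $\rho$ of \eqref{eq:state} with control $u=\bar u+h\in\Uad$ satisfies
\[
\int\phi\dd\rho_T=A(\rho_0)+\ell(h)+O\big(\|h\|_U^2+W_2^2(\rho_0,\rin)\big).
\]
\end{lmm}

\begin{proof}
For a kernel $K$ write $K[\mu,\nu]=\iint K(x,y)\dd\mu(x)\dd\nu(y)$. Define
\[
H_t(x,y)=\bar\xi_t(x)\cdot\bF(x-y,\bar u(x)),\qquad
G_t(x,y)=\bar\xi_t(x)\cdot D_u\bF(x-y,\bar u(x))\,h(x).
\]
Equation \eqref{eq:adjoint} says that
\[
\partial_t\bar\xi_t=-\nabla q_t,\qquad q_t(x)=\int\big(H_t(x,y)+H_t(y,x)\big)\dd\bar\rho_t(y),
\]
with $\bar\xi_T=-\nabla\phi$. Hence $\varphi_t=\phi-\int_t^Tq_s\dd s$ satisfies $\partial_t\varphi=q$ and $\nabla\varphi=-\bar\xi$. Both are continuous, so $\varphi\in C^1([0,T]\times\Omega)$. Testing \eqref{eq:state} with $\varphi$ and using Taylor's formula in the control, we obtain
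\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int\varphi_t\dd\rho_t
&=\int\big(q_t-\bar\xi_t\cdot v(\rho_t,u)\big)\dd\rho_t\\
&=H_t[\rho_t,\bar\rho_t]+H_t[\bar\rho_t,\rho_t]-H_t[\rho_t,\rho_t]-G_t[\rho_t,\rho_t]+O(\|h\|_\infty^2)\\
&=H_t[\bar\rho_t,\bar\rho_t]-H_t[\rho_t-\bar\rho_t,\rho_t-\bar\rho_t]-G_t[\rho_t,\rho_t]+O(\|h\|_\infty^2).
\end{align*}

Let $w_t=W_2(\rho_t,\bar\rho_t)$. Since $\nabla_yH_t$ is $C$-Lipschitz in $x$, \eqref{eq:lip} shows that the gradient of $y\mapsto\int H_t(x,y)\dd(\rho_t-\bar\rho_t)(x)$ is bounded by $Cw_t$. A second use of \eqref{eq:lip} gives
\[
\big|H_t[\rho_t-\bar\rho_t,\rho_t-\bar\rho_t]\big|\le Cw_t^2.
\]
Since $\Lip(G_t)\le C\|h\|_U$, applying \eqref{eq:lip} in each variable gives
\begin{equation}\label{eq:G}
\big|G_t[\rho_t,\rho_t]-G_t[\bar\rho_t,\bar\rho_t]\big|\le C\|h\|_U\,w_t.
\end{equation}
Integrate in time and bound $w_t$ by Lemma~\ref{lem:stab}. The claim follows with
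\[
A(\rho_0)=\int\varphi_0\dd\rho_0+\int_0^TH_t[\bar\rho_t,\bar\rho_t]\dd t,\qquad
\ell(h)=-\int_0^TG_t[\bar\rho_t,\bar\rho_t]\dd t.\qedhere
\]
\end{proof}

\section{Convergence of the discrete controls}\label{sec:convergence}

We measure the error in the target by
\[
\delta_N=\min\big\{W_2(\sigma,\bar\rho_T):\ \sigma\in\cP(\Omega),\ \tm_\#\sigma=\rdes^N\big\}.
\]
The continuous map $\tm$ is onto, because $x\mapsto\Psi(x)-x\cdot y$ attains its minimum for each $y$. The measures $\sigma$ above therefore form a nonempty compact set. Clearly $\delta_N=0$ if $\rdes^N=\rdes$.

\begin{thrm}\label{thm:main}
Let $\bar u$ and $u^N$ be any minimizers of Problems~\ref{prob:macro} and~\ref{prob:micro}, and let Assumptions~\ref{ass:force} and~\ref{ass:adjoint} hold. There is a constant $c_0>0$, depending only on $T$, $\bF$, $\sup_t\|\bar\xi_t\|_{\Lip}$, $C_U$ and $\Lip(\uref)$, such that for $\lambda_1,\lambda_2>c_0$
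\begin{equation}\label{eq:main}
\|u^N-\bar u\|_\infty^2\le\frac{c_0}{\min\{\lambda_1,\lambda_2\}-c_0}\Big(W_2^2(\rho_0^N,\rin)+\delta_N^2\Big).
\end{equation}
The same bound holds for $\|u^N-\bar u\|_U^2$. In particular, \eqref{eq:BKT} holds if $\rdes^N=\rdes$.
\end{thrm}

\begin{proof}
We shall choose $c_0\ge1$, so let $\lambda\ge1$. Comparison with $\uref$ gives $\cR(\bar u)\le f(\uref)\le\frac14$. Hence $\|\bar u-\uref\|_U\le1$ and $\Lip(\bar u)\le\Lip(\uref)+C_U$, so the constants of Section~\ref{sec:expansion} depend only on the stated quantities.

Let $\varepsilon^2=W_2^2(\rho_0^N,\rin)+\delta_N^2$. Apply Lemma~\ref{lem:dual} to $f$ with $\sigma=\bar\rho_T$, and to $f^N$ with a measure $\sigma$ attaining $\delta_N$. Its errors are bounded by Lemma~\ref{lem:stab} and the triangle inequality. With Lemma~\ref{lem:expand}, this yields numbers $a,a^N$ such that, whenever $\bar u+h\in\Uad$,
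\begin{equation}\label{eq:two}
\begin{aligned}
f(\bar u+h)&=a+\ell(h)+O(\|h\|_U^2),\\
f^N(\bar u+h)&=a^N+\ell(h)+O(\|h\|_U^2+\varepsilon^2).
\end{aligned}
\end{equation}

Now take $h=u^N-\bar u$ and $m=\frac12(\bar u+u^N)\in\Uad$. We use in turn the parallelogram law, the minimality of $\bar u$ and $u^N$, and \eqref{eq:two}:
\begin{align*}
\frac\lambda4\|h\|_U^2
&\le\cR(\bar u)+\cR(u^N)-2\cR(m)\\
&\le\big(f(m)-f(\bar u)\big)+\big(f^N(m)-f^N(u^N)\big)\\
&\le\tfrac12\ell(h)-\tfrac12\ell(h)+C\big(\|h\|_U^2+\varepsilon^2\big).
\end{align*}
Thus $(\lambda-4C)\|h\|_U^2\le4C\varepsilon^2$. Since $\|h\|_\infty\le C_U\|h\|_U$, both bounds hold with $c_0=\max\{1,4C,4CC_U^2\}$.
\end{proof}

The following remarks concern the scope of the theorem.

\begin{rmrk}[Discrete targets]
Let $\Phi_{t,s}$ be the flow of $v(\bar\rho,\bar u)$ from time $t$ to time $s$. If $\rdes^N$ is the empirical measure of the points $\tm(\Phi_{0,T}(X_i))$, then $\delta_N\le CW_2(\rho_0^N,\rin)$, and \eqref{eq:BKT} holds with a larger $c_0$. If $\tm$ has a Lipschitz inverse, then $\delta_N\le\Lip(\tm^{-1})W_2(\rdes^N,\rdes)$ for every target.

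Suppose finally that the initial points and the $N$ target points are independent samples from $\rin$ and $\rdes$. The target points are distributed as the images under $\tm$ of independent samples from $\bar\rho_T$. The empirical measure $\mu^N$ of $N$ independent samples from any $\mu$ on the unit square satisfies $\E W_2^2(\mu^N,\mu)\le CN^{-1/2}$ \cite[Theorem~1]{FG}. So the right-hand side of \eqref{eq:main} has expectation of order at most $N^{-1/2}$.
\end{rmrk}

\begin{rmrk}[Regularity of the adjoint]\label{rem:regular}
If the potential $\phi$ and the control $\bar u$ are $C^{1,1}$, then Assumption~\ref{ass:adjoint} holds. Indeed, the maps $\Phi_{t,s}$ then have uniformly bounded and Lipschitz derivatives. In the linear equation
\[
\varphi_t(x)=\phi(\Phi_{t,T}(x))+\int_t^T\!\!\int\nabla\varphi_s(y)\cdot\bF\big(y-\Phi_{t,s}(x),\bar u(y)\big)\dd\bar\rho_s(y)\dd s,
\]
the $C^{1,1}$ norm of the last term is thus at most a constant times $\int_t^T\|\varphi_s\|_{C^1}\dd s$. Picard iteration gives a solution in $C([0,T];C^1(\Omega))$ that is bounded in $C^{1,1}$. Differentiation along the flow gives $\partial_t\varphi=q$, with $q$ formed from $\bar\xi=-\nabla\varphi$ as in Lemma~\ref{lem:expand}. Taking the gradient gives \eqref{eq:adjoint}.

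For example, let $\cH$ embed in $C^{1,1}$, and let $\rin,\rdes$ have positive $C^{0,\alpha}$ densities, $0<\alpha<1$. Then so does $\bar\rho_T$, with bounds that are uniform for $\lambda\ge1$ because $\|\bar u-\uref\|_U\le1$. Caffarelli's regularity theory on the torus bounds $\nabla\phi$ in $C^{1,\alpha}$ in terms of the H\"older norms and lower bounds of the two densities; see \cite{CE} and \cite[Section~2.2]{MBNW}. In this case Assumption~\ref{ass:adjoint} is automatic, and $c_0$ can be chosen independently of $\lambda_1,\lambda_2$.
\end{rmrk}

\begin{rmrk}[Controls in $H^2$]\label{rem:H2}
The theorem also holds for $\cH=H^2(\Omega)$ if $\bar u$ is Lipschitz and $\rin$ has a bounded density, with $c_0$ depending on these two bounds. Such controls are log-Lipschitz, so the characteristics are unique by Osgood's criterion. The Lipschitz constant of $h$ was used only in \eqref{eq:G}. To replace it, let $M$ be the Hardy--Littlewood maximal operator and $k=(M|\nabla h|^4)^{1/4}$. Morrey's inequality gives $|h(x)-h(z)|\le Ck(z)\dist(x,z)$, and the $L^2$ bound for $M$ gives $\|k\|_{L^8}\le C\|\nabla h\|_{L^8}\le C\|h\|_{H^2}$. The density of $\bar\rho_t$ stays bounded, since its velocity is Lipschitz. For an optimal coupling $\pi$ of $\rho_t$ and $\bar\rho_t$ we get
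\[
\int|h(x)-h(z)|\dd\pi(x,z)\le C\|k\|_{L^2(\bar\rho_t)}w_t\le C\|h\|_Uw_t.
\]
The other factors of $G_t$ are bounded and Lipschitz, so \eqref{eq:G} follows.
\end{rmrk}

\section{Examples with two particles}\label{sec:examples}

We now justify the corrections (i)--(iii). Take $N=2$, $T=1$, $\lambda_1=\lambda_2=\lambda$, $[\eta_{\min},\eta_{\max}]=[0.9,1.1]$ and $r=1/20$. In \eqref{eq:force} let $f_A=0$, so that $\theta$ plays no role. Let $f_R$ be smooth and supported in $(0,0.4)$, with $f_R(z)=1-2r/z$ on $[r,4r]$. Then
\[
F(d,u)=(\eta|d|-2r)\frac d{|d|}\qquad\text{whenever }r\le\eta|d|\le4r,
\]
and this range contains all configurations below. Write $\mu_b=\frac12(\delta_{(b,0)}+\delta_{(-b,0)})$ and let $\rin=\mu_r$. This state is at rest if $\eta(\pm r,0)=1$.

\subsection{The cost functional}
Let $\cH$ consist of the constants, with $\|c\|_\cH=2|c|$. The state is $\mu_{z(t)}$, where $\dot z=\eta z-r$ and $z(0)=r$. For a target $\mu_b$ with $0<b<\frac14$, the Wasserstein cost is $f_b(\eta)=\frac12(z(1)-b)^2$, and $f_b'(1)=r(e-1)(r-b)$.

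Take $\phi(x)=\cos(2\pi x_1)/100$ and $\rdes=\tm_\#\mu_r=\mu_b$, so that $r<b<\frac14$. Set $\etaref=1+f_b'(1)/(4\lambda)$. For large $\lambda$ the total cost is strictly convex and stationary at $\eta=1$, so $\bar\eta=1$. By Remark~\ref{rem:regular}, Assumption~\ref{ass:adjoint} holds with an adjoint that does not depend on $\lambda$.

For $\rho_0^N=\rin$, estimate \eqref{eq:BKT} would force $\eta^N=1$. Now make one change in the particle cost: multiply the Wasserstein term by $N$, or use the supremum norm in the penalty, or use a target $\mu_{b'}$ with $b'\ne b$. Its derivative at $\eta=1$ becomes, respectively,
\[
f_b'(1),\qquad\tfrac34f_b'(1),\qquad f_{b'}'(1)-f_b'(1).
\]
None of these vanishes, so each change makes \eqref{eq:BKT} fail for all large $\lambda$.

\subsection{The control space and the reference control}
Let $\cH=H^m(\Omega)$ with $m\ge2$, and let $\rdes^N=\rdes=\mu_r$. Choose $\etaref$ with values in $[0.95,1.05]$ such that $\etaref(\pm(r+p),0)=1+g(p)$ for small $p\ge0$, where either
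\begin{enumerate}
\item[(a)] $g(p)=kp$ with $k>0$, and $\etaref$ is smooth, or
\item[(b)] $g(p)=p|\log p|^{1/4}$ and $m=2$.
\end{enumerate}
Case (b) is possible because $y_1\big|\log|y|\big|^{1/4}$ is in $H^2$ near $y=0$. In both cases $\uref$ has cost zero, so $\bar u=\uref$, and we may take $\phi=0$ and $\bar\xi=0$.

Start the particles from $\mu_{r+s}$ with $s>0$ small. Subtracting the constant $g(s)+s/(r+s)$ from $\etaref$ keeps them at rest. Twice the optimal particle cost is therefore at most $s^2+\lambda(g(s)+s/r)^2$.

Suppose that \eqref{eq:BKT} holds, and take $\lambda=2c_0$. Then $\|\eta^N-\etaref\|_\infty\le s$. The optimally controlled particles are at $(\pm(r+p_\pm),0)$, at distance $D=2r+p_++p_-$, where
\[
\big|2\dot p_\pm-p_+-p_--Dg(p_\pm)\big|\le Ds\le s,\qquad p_\pm(0)=s.
\]
By Osgood's criterion, $p_\pm\to0$ uniformly on $[0,1]$ as $s\to0$, so this description is valid up to time $1$. It shows that $p_\pm$ increase and $\dot p_\pm\ge rg(p_\pm)$. On the other hand, the bound on the cost gives
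\begin{equation}\label{eq:contra}
\min_\pm p_\pm(1)^2\le s^2+2c_0\big(g(s)+s/r\big)^2.
\end{equation}

In case (a) we obtain $e^{2rk}\le1+2c_0(k+1/r)^2$. As $k$ is arbitrary, $c_0$ cannot be independent of $\uref$. In case (b), integration gives $p_\pm(1)\ge s\exp(c|\log s|^{1/4})$ for some $c>0$, which contradicts \eqref{eq:contra} as $s\to0$. Thus, for $\cH=H^2(\Omega)$ without further hypotheses, \eqref{eq:BKT} can fail for every $c_0$.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:force} and~\ref{ass:adjoint}, the particle and mean-field costs have the same linear part at $\bar u$, up to an error that is quadratic in the perturbations of the control and the data. For large regularization, this fact and the convexity of $\Uad$ give the rate of \cite{BKT}, with the corrections (i)--(iii). Regularity of the transport map and of the adjoint is needed only at the mean-field optimum, and the particle cost is never differentiated.

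\end{document}
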